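# Lower Bound of Bayesian Generalization Error in Deep and Nonlinear Partial Concept Bottleneck Models: The Linear Network Is Extremal

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial concept bottleneck model (PCBM) is a neural network whose last hidden layer is partly supervised by concept annotations. Hayashi and Sawada bounded its Bayesian generalization error from above for the three-layered linear architecture, and concluded that it generalizes better than the fully supervised model (CBM). They left deep and nonlinear networks open. Their error also scores labels and concepts jointly, so the two models are scored on different variables.

In this paper, we prove a lower bound for analytic networks of any depth, with real or categorical data. It holds for the error on the labels alone, whose coefficient is not a real log canonical threshold. The bound depends on five dimensions and is attained by the linear network. It implies that, when the bottleneck has sufficiently many independent inputs, PCBM has no advantage in label prediction over CBM in the limit of accurate annotation. The main tool is a lower bound on the risk of Bayes estimators whose priors are mixtures of flat measures.

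## 1 Introduction

A concept bottleneck model (CBM) makes a network interpretable by supervising its last hidden layer with human-specified concepts (Koh et al., 2020). When the final connection is linear, its weights describe how each concept affects the output. Annotation is expensive, so a partial CBM (PCBM) supervises only some of the units (Sawada and Nakamura, 2022). We call the supervised units *explicit* and the others *tacit*.

These models are statistically singular. Their expected Bayesian generalization error is $\lambda/n+o(1/n)$, where $n$ is the sample size and $\lambda$ is the real log canonical threshold (RLCT). Consider a three-layered linear PCBM with $N$ inputs, $M$ outputs, $H_1$ tacit units and $H_2$ explicit units. Hayashi and Sawada (2024) proved

$$
\lambda_{\mathrm P}\le \lambda_{\mathrm R}(M,H_1,N,r')+\frac{H_2(M+N)}2, \tag{1}
$$

where $\lambda_{\mathrm R}$ is the RLCT of reduced rank regression and $r'$ is the true rank of the tacit part. They deduced that PCBM outperforms CBM.

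We ask how large this advantage can become. There are two obstacles. First, the singularities of deep nonlinear networks have not been resolved explicitly. Second, (1) concerns joint prediction of labels and concepts. To compare the models on the same task we need the error $G_n^y$ on the labels alone, and the RLCT does not determine it. For example, in the linear CBM with one output, one concept, unit noise and true output weight $a$, regular asymptotic theory gives the coefficient $\frac12\{1+(N-1)a^2/(1+a^2)\}$.

We overcome both obstacles without computing a resolution. Suppose that each unit of the bottleneck has at least $D$ independent inputs, and that the true outputs have rank $r$ modulo the explicit concepts. For $D\ge H_2+r$, we prove

$$
\liminf_{n\to\infty} n\,\mathbb E[G_n^y]\ \ge\ \lambda_{\mathrm R}(M,H_1,D-H_2,r)+\frac{MH_2}{2}
$$

for analytic encoders of any depth. A linear network attains equality.

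Section 2 reviews earlier work, and Section 3 collects the facts we cite. Section 4 states the theorems. Section 5 draws consequences, including the comparison with CBM, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Works

Exact RLCTs are known for reduced rank regression (Aoyagi and Watanabe, 2005) and deep linear networks (Aoyagi, 2024). Pepin Lehalleur and Rimányi (2024) identified them with half the codimension of the true parameter set. For nonlinear activations, there are upper bounds and exact values for particular singularities (Watanabe, 2001; Aoyagi, 2019). Half the smallest rank of the Fisher information on the true parameter set is a general lower bound, but it can vanish. The closest works to ours are Hayashi and Sawada (2023, 2024), which treat the joint error of linear CBM and PCBM.

Less is known when the evaluated loss differs from the training loss. Koh et al. (2020) analyzed the label error of a linear bottleneck fitted by least squares. Milanesio et al. (2026) studied auxiliary outputs under online gradient descent. For singular Bayesian models, Yamazaki et al. (2007) gave upper bounds under distribution shift. Nakamura and Matsugu (2026) studied posterior covariances between two losses.

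Our main tool concerns mixtures of least-squares estimators. Upper bounds on the risk of such estimators and their relatives are due to George (1986) and Leung and Barron (2006). We need a lower bound. Its proof uses Prékopa's theorem (1973) and a symmetry argument in the spirit of Anderson (1955). Lemma A.2 adapts Watanabe's standard form of the log likelihood ratio. To our knowledge, Theorems 4.1 and 4.3 are new.

## 3 Preliminaries

### 3.1 Framework of Bayesian Inference

Let $(X_i,Y_i,C_i)_{i=1}^n$ be independent inputs, labels and concepts with distribution $q(x)q(y,c|x)$. Given a model $p(y,c|x,w)$ and a prior $\varphi$ on $\mathcal W$, the posterior and predictive distributions are

$$
\varphi^*(w)\propto\varphi(w)\prod_{i=1}^n p(Y_i,C_i|X_i,w),\qquad
p^*(y,c|x)=\int p(y,c|x,w)\varphi^*(w)\,dw .
$$

The *joint* and *label* generalization errors are

$$
G_n=\mathbb E_{x,y,c}\log\frac{q(y,c|x)}{p^*(y,c|x)},\qquad
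G_n^y=\mathbb E_{x,y}\log\frac{q(y|x)}{p^*(y|x)} .
$$

Both use the posterior trained on labels and concepts. We have $0\le G_n^y\le G_n$.

### 3.2 Singular Learning Theory

Let $K(w)$ be the Kullback–Leibler divergence from the true distribution to the model. If $-\lambda$ is the largest pole of $\int K(w)^z\varphi(w)\,dw$ and $m$ is its order, then $\lambda$ is the RLCT and $m$ is the multiplicity.

**Theorem 3.1 (Watanabe, 2009; see also Lin, 2017).** Let $\mathcal W$ be a closed ball and $\varphi$ smooth and positive on it. Let $K\ge0$ be analytic, with a zero in $\mathcal W$ and $K\not\equiv0$. Then, for some $c>0$,

$$
\int_{K\le\varepsilon^2}\varphi\,dw\sim c\,\varepsilon^{2\lambda}|\log\varepsilon|^{m-1}\qquad(\varepsilon\to0). \tag{2}
$$

For realizable analytic models such as those of Section 4, $n\mathbb E[G_n]\to\lambda$.

We also use three standard rules. Comparable functions have the same RLCT. RLCTs add over sums of functions of disjoint variables. If $K$ vanishes on an interior submanifold of codimension $k$, then $\lambda\le k/2$.

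**Theorem 3.2 (Aoyagi and Watanabe, 2005).** Let $U$ and $V$ be $M\times H$ and $H\times N$ matrices, and let $W$ have rank $r\le\min(M,H,N)$. On a sufficiently large parameter set, the RLCT of $\|UV-W\|^2$ is

$$
\lambda_{\mathrm R}(M,H,N,r)=\frac12\min_{r\le b\le\min(H,N)}\{Mb+\min(M,H+r-b)(N-b)\}. \tag{3}
$$

The minimum is over integers, and evaluating it gives the usual four cases. We also use (3) when $H$ or $N$ is zero.

## 4 Main Theorem

The last hidden layer has $H=H_1+H_2$ units $h_j(x;b_j,u)$. The weights $b_j$ belong to unit $j$ alone, and $u$ collects the shared weights of the earlier layers. The first $H_1$ units are tacit. Write $h$ for the vector of all units and $h^{\mathrm e}$ for the vector of explicit units.

**Definition 4.1 (PCBM).** Let $A=[A_1,A_2]$ be an $M\times(H_1+H_2)$ matrix and let $w=(A,b_1,\dots,b_H,u)$. Put

$$
f_w=(Ah,\ h^{\mathrm e}).
$$

The observation $z=(y,c)$ has density $\exp\{z^{\top}f_w(x)-\psi(f_w(x))\}$ with respect to a fixed product measure. Here $\psi(\eta_y,\eta_c)=\psi_y(\eta_y)+\psi_c(\eta_c)$ is finite everywhere and has a positive definite Hessian.

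This includes Gaussian and Bernoulli variables, and categorical labels with $M+1$ classes. The data are generated by a parameter $w^0$, and we write $f^0=f_{w^0}$. We exclude the trivial case $K\equiv0$ and assume the following.

- **(A1)** Each $h_j$ is real analytic in $(x,w)$. The input density is positive on a closed box $\mathcal X\subset\mathbb R^N$ and zero outside it. The set $\mathcal W$ is a closed ball centered at the origin with $w^0$ in its interior. The prior is smooth and positive on $\mathcal W$.
- **(A2)** The $H_2$ true explicit units are linearly independent functions.
- **(A3)** The boundary is negligible:

$$
\lim_{\delta\to0}\limsup_{\varepsilon\to0}
\frac{\operatorname{vol}\{w\in\mathcal W:K\le\varepsilon^2,\ \operatorname{dist}(w,\partial\mathcal W)<\delta\}}{\operatorname{vol}\{w\in\mathcal W:K\le\varepsilon^2\}}=0 .
$$

Condition (A3) holds for all but countably many radii of $\mathcal W$ (Appendix B.3).

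**Definition 4.2.** Let $H_2+r$ be the dimension of the span of the coordinate functions of $f^0$. Let $\mathcal D_j(w)\subset L^2(q)$ be the span of the partial derivatives of $h_j$ with respect to $b_j$. Let $D\ge0$ be an integer such that

$$
\dim\mathcal D_j(w)\ge D\qquad\text{for all } j \text{ and all } w\in K^{-1}(0).
$$

Note that $0\le r\le\min(M,H_1)$. Typically $h_j=\sigma(b_j^\top g_u(x))$, where $g_u$ is a deep network and $\sigma'$ never vanishes, as for tanh, sigmoid and softplus. Then $\dim\mathcal D_j$ is the number of linearly independent coordinates of $g_u$. We can take $D=N$ for a three-layered network, and for a network of any depth in which $g_u$ contains $x$ through a skip connection.

With $s_+=\max(s,0)$, define

$$
\Lambda=\frac12\min_{H_2+r\le\rho\le H}\bigl\{M\rho+\min(M,H+r-\rho)\,(D-\rho)_+\bigr\}. \tag{4}
$$

If $D\ge H_2+r$, substituting $\rho=H_2+b$ and using (3) gives

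$$
\Lambda=\lambda_{\mathrm R}(M,H_1,D-H_2,r)+\frac{MH_2}2 . \tag{5}
$$

**Theorem 4.1 (Main Theorem).** Every PCBM satisfying (A1)–(A3) obeys

$$
\liminf_{n\to\infty}n\,\mathbb E[G_n^y]\ge\Lambda,\qquad
\lambda_{\mathrm P}\ge\Lambda+\frac{H_2D}2 .
$$

Neither inequality can be improved for any dimensions with $D\ge H_2+r$.

**Theorem 4.2 (Sharpness).** Consider the Gaussian PCBM with $h=Bx$, $B=[B_1;B_2]$ and $N=D$. Assume (A1)–(A3), with $\mathcal W$ sufficiently large. Then $\lambda_{\mathrm P}=\Lambda+H_2D/2$. If moreover $B_2^0=[I,0]$ and $A^0B^0=[0,W]$ with $\operatorname{rank}W=r$, then

$$
\mathbb E[G_n^y]=\frac\Lambda n+o\!\left(\frac1n\right).
$$

The proof of Theorem 4.1 rests on the next result. A *mixture of flats* is a measure $\nu=\int\mathrm{Leb}_{\eta_\omega+T_\omega}\,\kappa(d\omega)$, where $\kappa$ is $\sigma$-finite and each *direction* $T_\omega$ is a finite-dimensional linear subspace.

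**Theorem 4.3 (Mixtures of Flats).** Let $P$ be an orthogonal projection of a Euclidean space. Let $\nu\ne0$ be a mixture of flats whose mass on centered balls grows at most polynomially. Suppose that every direction lies in the range of $P$ and has dimension at least $k$. For a standard Gaussian vector $\xi$, put

$$
\hat\theta=\frac{\int\theta\,e^{\xi\cdot\theta-\|\theta\|^2/2}\,\nu(d\theta)}{\int e^{\xi\cdot\theta-\|\theta\|^2/2}\,\nu(d\theta)} . \tag{6}
$$

Then $\mathbb E\|P\hat\theta\|^2\ge k$.

The flats may have different directions, and they need not contain the true value $0$. Averaging over them might be expected to cancel part of the noise. The theorem says that it never brings the risk below $k$.

## 5 Discussion

We discuss the result from four viewpoints and then list open issues. We will use one estimate repeatedly. Suppose $D\ge H$ and put $d=H-\rho$. If $r+d\le M$, the expression in braces in (4) is

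$$
MH+r(D-H)-d(M+H-D-r-d).
$$

Otherwise it is $MD\ge MH+r(D-H)$. Hence

$$
2\Lambda\ge MH+r(D-H)-\Bigl\lfloor\tfrac14(M+H-D-r)_+^2\Bigr\rfloor . \tag{7}
$$

First, consider the joint error. By (5), our lower bound on $\lambda_{\mathrm P}$ has the same form as the upper bound (1). For $D=N$, the only changes are that $N-H_2$ replaces $N$ inside $\lambda_{\mathrm R}$, and $r$ replaces $r'$. These changes make (1) exact for linear networks. No choice of depth or activation lowers the value further at the same $D$ and $r$.

Second, the bound yields exact RLCTs for nonlinear networks.

**Corollary 5.1.** Let $h_j=\sigma(b_j^\top x)$, where $\sigma$ is analytic and $\sigma'$ never vanishes. If $A_1^0=0$ and $N\ge M+H-1$, then $\lambda_{\mathrm P}=(MH+H_2N)/2$.

The lower bound follows from Theorem 4.1 and (7). For the upper bound, $K$ vanishes on $\{A=A^0,\ b_j=b_j^0\text{ for }j>H_1\}$, which has codimension $MH+H_2N$.

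Third, we compare PCBM and CBM on labels. CBM is the same network with all units explicit. Denote the two label errors by $G^y_{\mathrm P}$ and $G^y_{\mathrm C}$.

**Corollary 5.2.** Let both models satisfy (A1)–(A3) with the same true weights, and let the concepts be Gaussian with variance $1/\gamma$. Suppose $D\ge H$ for PCBM. There is a constant $C_*$, independent of $\gamma$ and equal to zero when $A^0=0$, such that

$$
\frac{MH}2\le\liminf n\mathbb E[G^y_{\mathrm C}]\le\limsup n\mathbb E[G^y_{\mathrm C}]\le\frac{MH}2+\frac{C_*}\gamma . \tag{8}
$$

For every $\gamma$, PCBM satisfies the following.

1. If $D\ge M+H-1$, then $\liminf n\mathbb E[G^y_{\mathrm P}]\ge\frac{MH}2+\frac{r(D-H)}2$.
2. If $D\ge M$, then $\liminf n\mathbb E[G^y_{\mathrm P}]\ge\frac34\cdot\frac{MH}2$.

We prove (8) in Appendix B.2. The two items follow from (7), since $M+H-D\le\min(M,H)$ in the second case.

Thus, in the limit of accurate annotation, tacit concepts save at most a quarter of the label error when $D\ge\max(M,H)$. They save nothing when $D\ge M+H-1$. In the latter case, if also $r\ge1$ and $D>H$, CBM is strictly better for large $\gamma$. This reverses the ordering that holds for the joint error.

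Both statements are sharp. Take the linear network with $A^0=0$. Its label coefficients are exactly $\Lambda$ for PCBM and $MH/2$ for CBM. If $H_1\ge1$ and $H\le D\le M+H-2$, the choice $d=1$ gives $\Lambda<MH/2$. If $M=H=D$ is even and $H_1\ge H/2$, the choice $d=H/2$ gives $\Lambda=3MH/8$.

Fourth, Theorem 4.3 has a finite-sample consequence. Let $Y\sim\mathcal N(\theta^0,I)$, and let $\pi$ be a probability measure on $k$-dimensional subspaces $T$ with orthogonal projections $P_T$. Translating the flats by $-\theta^0$ shows that the model average

$$
\frac{\int P_TY\,e^{\|P_TY\|^2/2}\,\pi(dT)}{\int e^{\|P_TY\|^2/2}\,\pi(dT)}
$$

has squared-error risk at least $k$ at every $\theta^0$.

Several problems remain. Our bound is sharp over the class of networks, but a particular nonlinear network can have a larger error. We do not claim sharpness when $D<H_2+r$. If all earlier layers are trainable and have no skip connections, they can lose rank at some true parameters, so $D$ may be much smaller than their width. ReLU networks and linearly dependent explicit concepts are not covered.

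## 6 Conclusion

We proved lower bounds on the label and joint Bayesian generalization errors of PCBM with an analytic encoder, and showed that the linear network attains both. The bounds give a sharp limit on what can be gained by leaving concepts unannotated, relative to an accurately annotated CBM.

## A Proof of Main Theorem

We first prove Theorem 4.3. We then magnify the prior around $f^0$ by the factor $\sqrt n$, and show that every limit is a mixture of flats with at least $2\Lambda$ label directions. The letter $C$ denotes constants that may change from line to line.

### A.1 Mixtures of Flats

**Lemma A.1.** Let $\nu$ be a measure on a normed space with $\nu(\|\theta\|\le R_0)\ge c_0>0$ and $\nu(\|\theta\|\le R)\le C_0R^p$ for $R\ge1$. Suppose that, for some $\Xi\ge0$,

$$
-\Xi\|\theta\|-C_0\|\theta\|^2\le L(\theta)\le\Xi\|\theta\|-c_0\|\theta\|^2\qquad\nu\text{-a.e.}
$$

Under the probability measure proportional to $e^L\nu$, the mean of $\|\theta\|^3$ is at most $C(1+\Xi)^3$. The constant depends only on $R_0,c_0,C_0,p$.

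*Proof.* The normalizer is at least $c_0e^{-\Xi R_0-C_0R_0^2}$. On $\{\|\theta\|>2\Xi/c_0\}$ we have $L\le-c_0\|\theta\|^2/4-\Xi^2/c_0$. This region therefore contributes at most $Ce^{\Xi R_0-\Xi^2/c_0}$, which is bounded. Its complement contributes at most $(2\Xi/c_0)^3$. ∎

*Proof of Theorem 4.3.* Let $U(\xi)$ be the logarithm of the denominator in (6). It is smooth and convex, and $\nabla U=\hat\theta$. By Lemma A.1, $\nabla U$ grows at most linearly.

Choose $\eta_\omega\perp T_\omega$, and let $P_\omega$ be the orthogonal projection onto $T_\omega$. Draw $\xi$ from the standard Gaussian density $\phi$, and then draw $(\omega,\theta)$ from the posterior. Since $\phi(\xi)e^{\xi\cdot\theta-\|\theta\|^2/2}=\phi(\xi-\theta)$, the joint law of $(\omega,\xi)$ is

$$
g_\omega(\xi-\eta_\omega)\,e^{-U(\xi)}\,d\xi\,\kappa(d\omega),\qquad
g_\omega(z)=\int_{T_\omega}\phi(z-s)\,ds\propto e^{-\|z-P_\omega z\|^2/2}.
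$$

Given $(\omega,\xi)$, the mean of $\theta$ is $P_\omega\xi+\eta_\omega$. As $PP_\omega=P_\omega$, we get

$$
\mathbb E\|P\hat\theta\|^2=\mathbb E[P_\omega\xi\cdot\nabla U(\xi)]+\mathbb E[P\eta_\omega\cdot\nabla U(\xi)]. \tag{9}
$$

Both terms are integrable by Lemma A.1, because $\|\eta_\omega\|\le\|\theta\|$.

Write $\mathbb E_\omega$ for expectation given $\omega$. The conditional density of $\xi$ is log-concave, so it decays exponentially. The factor $g_\omega$ is constant along $T_\omega$. Integration by parts along $T_\omega$ gives

$$
\mathbb E_\omega[P_\omega\xi\cdot\nabla U]=\dim T_\omega\ge k .
$$

It remains to show that the second term of (9) is nonnegative. Define

$$
m_\omega(t)=\int g_\omega(z)\exp\{-U(z+\eta_\omega-tP\eta_\omega)\}\,dz .
$$

The integrand is log-concave in $(z,t)$. Prékopa's theorem states that marginals of log-concave functions are log-concave. Hence

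$$
m_\omega(t)\ge m_\omega(0)^{1-t/2}\,m_\omega(2)^{t/2}\qquad(0<t<2).
$$

Exponential decay and the linear growth of $\nabla U$ allow differentiation under the integral near $t=0$. Taking logarithms and letting $t\downarrow0$, we obtain

$$
2\,\mathbb E_\omega[P\eta_\omega\cdot\nabla U]=2(\log m_\omega)'(0)\ge\log\frac{m_\omega(2)}{m_\omega(0)} . \tag{10}
$$

Let $J=I-2P$. This reflection preserves $T_\omega$, so $g_\omega(Jz)=g_\omega(z)$. Substituting $Jz$ for $z$ in $m_\omega(2)$ and applying Jensen's inequality gives

$$
\log\frac{m_\omega(2)}{m_\omega(0)}=\log\mathbb E_\omega\, e^{U(\xi)-U(J\xi)}\ge\mathbb E_\omega[U(\xi)-U(J\xi)]. \tag{11}
$$

Now average (10) and (11) over $\omega$. Unconditionally, $\xi$ and $J\xi$ are both standard Gaussian, so the right side of (11) averages to zero. ∎

### A.2 The Magnified Prior

Let $\mathcal H=L^2(q)^{M+H_2}$, with the equivalent Hilbert norm

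$$
\|\theta\|^2=\int\theta(x)^\top \mathcal I(x)\,\theta(x)\,q(x)\,dx,\qquad \mathcal I(x)=\nabla^2\psi(f^0(x)).
$$

Since $\mathcal I$ is block diagonal, $P(\theta_y,\theta_c)=(\theta_y,0)$ is an orthogonal projection. Since $f_w(x)$ is bounded on $\mathcal X\times\mathcal W$, $K(w)$ is comparable to $\|f_w-f^0\|^2$.

**Lemma A.2.** Let $F(x,v)$ be real analytic, with $v$ ranging over a compact set. For each integer $s\ge0$ there is a constant $C_s$ such that

$$
\|F(\cdot,v)\|_{C^s(\mathcal X)}\le C_s\|F(\cdot,v)\|_{L^2(q)} .
$$

*Proof.* The function $\|F(\cdot,v)\|_{L^2(q)}^2$ is analytic, and we may assume it is not identically zero. By Hironaka's theorem, it locally has a proper surjective resolution $v=g(\zeta)$. In each chart it equals a monomial $\zeta^{2\alpha}$ times a positive function.

For $l<\alpha_i$, the derivative $\partial_{\zeta_i}^lF(\cdot,g(\zeta))$ therefore vanishes in $L^2(q)$ on $\{\zeta_i=0\}$. By analyticity it vanishes there for every $x$. Thus $F(x,g(\zeta))=\zeta^\alpha\tilde F(x,\zeta)$, where $\tilde F$ is analytic and $\|\tilde F(\cdot,\zeta)\|_{L^2(q)}>0$. The ratio of the two norms of $\tilde F$ is locally bounded, and compactness gives the claim. ∎

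Let $\mathcal S$ be the Sobolev space $H^s(\mathcal X)^{M+H_2}$, for an integer $s>N/2$. Point evaluations are uniformly bounded on $\mathcal S$. Let $\mathcal Q$ be the closure in $\mathcal S$ of the cone $\{t(f_w-f^0):t\ge0,\ w\in\mathcal W\}$. Lemma A.2 gives

$$
\|\theta\|_\infty+\|\theta\|_{\mathcal S}\le C\|\theta\|\qquad(\theta\in\mathcal Q). \tag{12}
$$

Applied with $s+1$, it also shows that closed bounded subsets of $\mathcal Q$ are compact. In particular, $\mathcal Q$ is closed in $\mathcal H$, and the two topologies agree on it.

Put $\varepsilon=n^{-1/2}$ and $\theta=(f_w-f^0)/\varepsilon$. Let $\mu_n$ be the prior divided by the prior mass of $\{\|\theta\|\le1\}$. By (2),

$$
\mu_n(\|\theta\|\le1)=1,\qquad \mu_n(\|\theta\|\le R)\le CR^{2\lambda_{\mathrm P}}\quad(R\ge1). \tag{13}
$$

We also record how close the units are to linear dependence. Define $\Phi:\mathbb R^H\to L^2(q)$ by $\Phi\alpha=\sum_j\alpha_jh_j$. It does not depend on $A$. Write its singular values as $\varepsilon t_1\ge\dots\ge\varepsilon t_H$. Choose corresponding unit singular functions $e_i$ measurably, with $e_i=0$ if $t_i=0$. By Lemma A.2 applied to $\Phi\alpha$, all $e_i$ lie in a fixed compact set $\mathcal E\subset L^2(q)$.

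Regard $\mu_n$ as a measure of $(w,t,e,\theta)$ on the locally compact space

$$
\Omega=\mathcal W\times[0,\infty]^H\times\mathcal E^H\times\mathcal Q .
$$

By (13), every sequence of sample sizes has a subsequence along which $\mu_n$ converges vaguely. Fix such a subsequence. Let $\mu$ be the limit and $\nu$ its $\theta$-marginal. Then $\nu(\|\theta\|\le1)\ge1$, and $\nu$ has polynomial growth. For $\mu$-almost every point, $K(w)=0$, and $w$ is interior by (A3).

On the support of $\mu$, the $t_i$ are nonincreasing, and the $e_i$ with $t_i>0$ are orthonormal. Define

$$
\rho=\#\{i:t_i=\infty\},\qquad S=\sum_{i\le\rho}e_i\otimes e_i .
$$

Thus $S$ is an orthogonal projection of rank $\rho$. On $K^{-1}(0)$, the range of $\Phi$ contains every coordinate of $f^0$. Hence the first $H_2+r$ singular values are bounded below near $K^{-1}(0)$, and

$$
H_2+r\le\rho\le H\qquad\mu\text{-a.e.} \tag{14}
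$$

### A.3 The Limit of the Generalization Error

Write $Z_i=(Y_i,C_i)$ and define

$$
\xi_n(\theta)=\varepsilon\sum_i\{Z_i-\nabla\psi(f^0(X_i))\}^\top\theta(X_i),\qquad
Q_n(\theta)=\frac1n\sum_i\theta(X_i)^\top\mathcal I(X_i)\theta(X_i).
$$

By the central limit theorem in the Hilbert space $\mathcal S^*$, $\xi_n$ converges in law to a centered Gaussian element $\xi$ with $\mathbb E\,\xi(\theta)^2=\|\theta\|^2$. Define $\hat\theta$ by (6), with $\xi(\theta)$ in place of $\xi\cdot\theta$.

**Lemma A.3.** Along the subsequence,

$$
n\mathbb E[G_n^y]\to\tfrac12\mathbb E\|P\hat\theta\|^2,\qquad n\mathbb E[G_n]\to\tfrac12\mathbb E\|\hat\theta\|^2=\lambda_{\mathrm P}.
$$

*Proof.* Let $\delta_n=\sup|Q_n(\theta)-1|$ over the unit vectors of $\mathcal Q$. The form $Q_n$ is an average of independent bounded Hilbert–Schmidt forms on $\mathcal S$. The fourth-moment bound for sums of independent centered Hilbert-valued variables, with (12), gives

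$$
\mathbb E\delta_n^4=O(n^{-2}),\qquad \mathbb E\|\xi_n\|_{\mathcal S^*}^4=O(1).
$$

The log likelihood ratio is

$$
L_n(\theta)=\xi_n(\theta)-\frac1n\sum_i\int_0^1(1-v)\,\theta(X_i)^\top\nabla^2\psi\bigl(f^0(X_i)+v\varepsilon\theta(X_i)\bigr)\theta(X_i)\,dv .
$$

The argument of $\nabla^2\psi$ stays in a fixed compact set. So the subtracted term is comparable to $Q_n(\theta)$, and it equals $\frac12Q_n(\theta)+O(\varepsilon\|\theta\|^3)$.

Write $\langle\cdot\rangle_n$ for the posterior mean. If $\delta_n\le1/2$, Lemma A.1 gives $\langle\|\theta\|^3\rangle_n\le C(1+\|\xi_n\|_{\mathcal S^*})^3$. The complementary event has probability $O(\varepsilon^4)$, and always $\|\theta\|\le C/\varepsilon$. Hence

$$
\sup_n\mathbb E\langle\|\theta\|^3\rangle_n<\infty . \tag{15}
$$

Couple the samples so that $(\xi_n,\delta_n)\to(\xi,0)$ almost surely. Then $L_n(\theta)-\xi(\theta)+\frac12\|\theta\|^2\to0$ uniformly for bounded $\theta\in\mathcal Q$. The tails are uniformly negligible, by (13) and the Gaussian decay of $e^{L_n}$. Vague convergence therefore gives $\langle\theta\rangle_n\to\hat\theta$ almost surely. By (15), the convergence also holds in mean square.

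For a new observation, put $l=\log\{p(y|x,w)/q(y|x)\}$ and $y^\circ=y-\mathbb E[y|x]$. By (12),

$$
l=\varepsilon\,y^\circ\cdot\theta_y(x)+O(\varepsilon^2\|\theta\|^2),\qquad |l|\le C(1+|y|)\min(1,\varepsilon\|\theta\|).
$$

Thus the predictive ratio $\varrho=\langle e^l\rangle_n$ satisfies $\varrho\ge e^{-C(1+|y|)}$ and

$$
\varrho-1=\varepsilon\,y^\circ\cdot\langle\theta_y(x)\rangle_n+O\bigl(\varepsilon^2e^{C|y|}\langle\|\theta\|^2\rangle_n\bigr).
$$

We have $G_n^y=\mathbb E_{x,y}[\varrho-1-\log\varrho]$. All exponential moments of $y$ are finite because $\psi$ is finite everywhere. Taylor expansion gives

$$
nG_n^y=\tfrac12\|P\langle\theta\rangle_n\|^2+O\bigl(\varepsilon\langle\|\theta\|^3\rangle_n\bigr).
$$

Taking expectations proves the first limit. The second follows in the same way with $(y,c)$ in place of $y$, and it equals $\lambda_{\mathrm P}$ by Theorem 3.1. ∎

**Lemma A.4.** Let $P'\in\{P,\,I-P,\,I\}$. If $\nu$ is a mixture of flats whose directions lie in the range of $P'$ and have dimension at least $k$, then $\mathbb E\|P'\hat\theta\|^2\ge k$.

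*Proof.* Let $\Pi_i$ be the orthogonal projection of $\mathcal H$ onto the vector polynomials of degree at most $i$. It commutes with $P'$, and it converges to the identity uniformly on compact sets. For large $i$, we therefore have $\|\Pi_i\theta\|\ge\|\theta\|/2$ on $\mathcal Q$.

Almost every flat lies in the closed cone $\mathcal Q$, and hence so does its direction. Thus $\Pi_i$ is injective on the directions. The image of $\nu$ under $\Pi_i$ satisfies the hypotheses of Theorem 4.3. Its posterior mean $\hat\theta_i$, formed with the exponent $\xi(\Pi_i\theta)-\frac12\|\Pi_i\theta\|^2$, satisfies $\mathbb E\|P'\hat\theta_i\|^2\ge k$.

The functional $\xi\circ\Pi_i$ is the conditional expectation of $\xi$ given its restriction to the range of $\Pi_i$. By martingale convergence it tends to $\xi$ in $\mathcal S^*$ almost surely, and its fourth moments are bounded. Dominated convergence gives $\hat\theta_i\to\hat\theta$ almost surely. Lemma A.1 bounds $\mathbb E\|\hat\theta_i\|^3$ uniformly, so the second moments converge. ∎

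### A.4 Translation Invariance

Let $df_w$ be the derivative of $f_w$ with respect to $w$. Define the finite-dimensional space

$$
T(w,S)=\operatorname{ran}(df_w)+\bigl((\operatorname{ran}S)^M\times\{0\}\bigr).
$$

The second summand can contain directions that the Fisher information at $w$ does not detect.

**Lemma A.5.** Under $\mu$, the conditional measure of $\theta$ given $(w,S)$ is invariant under translations by $T(w,S)$.

*Proof.* For $\tau\ge1$, put

$$
S_\tau=\sum_i\frac{t_i^2}{t_i^2+\tau^2}\,e_i\otimes e_i ,
$$

where the coefficient is $1$ when $t_i=\infty$. This is continuous on $\Omega$ and tends to $S$ pointwise as $\tau\to\infty$. At finite $n$,

$$
S_\tau=\Phi(\Phi^*\Phi+\tau^2\varepsilon^2I)^{-1}\Phi^*=I-(I+XX^*)^{-1},\qquad X=\frac\Phi{\tau\varepsilon}.
$$

Differentiating and using $\|(I+XX^*)^{-1}X\|\le1/2$ shows that $S_\tau$ is $1$-Lipschitz in $X$, in operator norm.

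We use two transformations of the parameter. Both preserve Lebesgue measure.

1. Fix a vector $\beta$ and replace $w$ by $w+\varepsilon\beta$. This changes $S_\tau$ by $O(1/\tau)$. It changes $\theta$ by $\Delta_\tau+O(\varepsilon)$, where $\Delta_\tau=df_w\beta$.
2. Fix $g\in L^2(q)^M$ and add $\varepsilon(\Phi^*\Phi+\tau^2\varepsilon^2I)^{-1}\Phi^*g_i$ to the $i$th row of $A$. This is a shear, since $\Phi$ does not depend on $A$. It moves the row by at most $\|g_i\|_{L^2(q)}/(2\tau)$ and leaves $S_\tau$ fixed. It changes $\theta$ by exactly $\Delta_\tau=(S_\tau g,0)$, with $S_\tau$ acting on each coordinate.

Let $\chi(w,S,\theta)$ be a bounded Lipschitz function. Suppose it vanishes unless $\theta$ lies in a bounded set and $w$ lies in a compact subset of the interior of $\mathcal W$. Change variables by either transformation. The prior changes by a factor $1+O(\tau^{-1}+\varepsilon)$. The shifts $\Delta_\tau$ are uniformly bounded, so (13) gives, for large $\tau$ and $n$,

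$$
\left|\int\{\chi(w,S_\tau,\theta+\Delta_\tau)-\chi(w,S_\tau,\theta)\}\,d\mu_n\right|\le C(\tau^{-1}+\varepsilon),
$$

with $C$ independent of $\tau$ and $n$. Let $n\to\infty$ and then $\tau\to\infty$. The limit measure of $(w,S,\theta)$ is therefore invariant under adding $df_w\beta$ or $(Sg,0)$ to $\theta$.

To define the conditional measures, disintegrate the finite measure $e^{-\|\theta\|^2}\mu$ over $(w,S)$ and multiply back by $e^{\|\theta\|^2}$. Take $\beta$ and $g$ from countable dense sets. Almost every conditional measure is invariant under a dense subset of $T(w,S)$. It is finite on bounded sets, so it is invariant under the whole space. ∎

A measure that is finite on bounded sets and invariant under a finite-dimensional subspace is Lebesgue measure on that subspace times a measure on its orthogonal complement. Apply this to $T(w,S)\cap\operatorname{ran}P'$. For each $P'$ in Lemma A.4, we obtain

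$$
\mathbb E\|P'\hat\theta\|^2\ge\operatorname*{ess\,inf}_\mu\ \dim\bigl(T(w,S)\cap\operatorname{ran}P'\bigr). \tag{16}
$$

### A.5 The Rank of the Output Weights

When units become linearly dependent, some output weights are no longer constrained by the data. We show that these weights then take generic values.

**Lemma A.6.** For $\mu$-almost every point, $\operatorname{rank}A_1\ge\min(M,H+r-\rho)$.

*Proof.* We begin with an algebraic fact. Suppose $K(w)=0$, and let $O=[O_1,O_2]$ be a $d\times H$ matrix with orthonormal rows such that $Oh=0$. Then

$$
\operatorname{rank}(A_1+\Gamma O_1)\ge\ell:=\min(M,r+d)\quad\text{for almost every }\Gamma\in\mathbb R^{M\times d}. \tag{17}
$$

Indeed, $O_1$ has rank $d$ by (A2). Map $\alpha\in\mathbb R^{H_1}$ to $\sum_{j\le H_1}\alpha_jh_j$ modulo the span of the explicit units. This map kills the rows of $O_1$, and the images of the rows of $A_1$ span an $r$-dimensional space. Hence $A_1$ has rank at least $r$ on $\ker O_1$.

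The matrix $A_1+\Gamma O_1$ agrees with $A_1$ on $\ker O_1$ and can be chosen freely on a $d$-dimensional complement. Some $\ell\times\ell$ minor is therefore a nonzero polynomial in $\Gamma$, which proves (17). The case $d=0$ proves the lemma on $\{\rho=H\}$.

Now fix $d\ge1$, $R\ge1$ and $0<\delta<1$. Let $s_\ell(A)$ be the $\ell$th singular value of the block $A_1$, taken to be zero if $\ell>H_1$. Consider the open subset of $\Omega$

$$
\mathcal B_\eta=\{\operatorname{dist}(w,\partial\mathcal W)>\delta,\ \ \|\theta\|<R,\ \ t_{H-d+1}<R,\ \ s_\ell(A)<\eta\}.
$$

At finite $n$, let the rows of $O$ be right singular vectors of $\Phi$ for its $d$ smallest singular values, chosen measurably and independently of $A$. Let $\Gamma$ be uniform on the Frobenius ball of radius $\delta$. The shear $A\mapsto A+\Gamma O$ preserves Lebesgue measure and $t$. When $t_{H-d+1}<R$, it changes $\theta$ by at most $CR$. The preimage of $\mathcal B_\eta$ thus lies in

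$$
\mathcal B'=\{w\in\mathcal W:\ \|\theta\|\le CR,\ t_{H-d+1}<R\}.
$$

Change variables and average over $\Gamma$. The prior is bounded above and below, so (13) gives

$$
\mu_n(\mathcal B_\eta)\le C_R\sup_{w\in\mathcal B'}\mathbb P_\Gamma\{s_\ell(A+\Gamma O)<\eta\}.
$$

The supremum tends to zero when we take $\limsup_{n\to\infty}$ and then let $\eta\to0$. Otherwise, there would be a sequence with $n\to\infty$ and $\eta\to0$ along which $(w,O)$ converges and the probability stays bounded away from zero. Its limit satisfies $K(w)=0$ and $Oh=0$. By the reverse Fatou lemma, $s_\ell(A+\Gamma O)=0$ with positive probability at the limit. This contradicts (17).

Since $\mathcal B_\eta$ is open, $\mu(\mathcal B_\eta)\le\liminf\mu_n(\mathcal B_\eta)$. Let $\eta\to0$, and then let $\delta\to0$ and $R\to\infty$. We obtain

$$
\mu\{t_{H-d+1}<\infty,\ \operatorname{rank}A_1<\ell\}=0 ,
$$

which proves the lemma on $\{\rho=H-d\}$. ∎

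### A.6 Counting Dimensions

*Proof of Theorem 4.1.* Let $a_j$ be the $j$th column of $A$. For a tacit unit, varying $b_j$ does not affect the concepts. Hence $T(w,S)\cap\operatorname{ran}P$ contains the label functions

$$
(\operatorname{ran}S)^M+\sum_{j\le H_1}a_j\otimes\mathcal D_j(w).
$$

The first summand has dimension $M\rho$. Modulo this summand, each $a_j\otimes\mathcal D_j$ with $a_j\ne0$ has dimension at least $(D-\rho)_+$. These quotient spaces form a direct sum when the corresponding columns are linearly independent. Therefore

$$
\dim\bigl(T(w,S)\cap\operatorname{ran}P\bigr)\ge M\rho+\operatorname{rank}(A_1)(D-\rho)_+\ge2\Lambda
$$

almost everywhere, by Lemma A.6 and (14). By (16) and Lemma A.3, the limit of $n\mathbb E[G_n^y]$ along the subsequence is at least $\Lambda$. Every sequence has such a subsequence, so the first inequality follows.

Varying the weights $b_j$ of the explicit units shows that $(I-P)T(w,S)$ has dimension at least $H_2D$. Hence $\dim T(w,S)\ge2\Lambda+H_2D$. Applying (16) with $P'=I$, and then Lemma A.3, proves the second inequality. ∎

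## B Remaining Proofs

### B.1 Proof of Theorem 4.2

By (A2), we can choose a basis of the input space in which $B_2^0=[I,0]$. Write $A^0B^0=[W_0,W]$ and $B_1=[B_{11},B_{12}]$. Then $\operatorname{rank}W=r$. Since $A_2$ is bounded, $K$ is comparable to

$$
\|B_2-B_2^0\|^2+\|A_2+A_1B_{11}-W_0\|^2+\|A_1B_{12}-W\|^2 .
$$

Use $A_2+A_1B_{11}$ as a variable in place of $A_2$. The three terms then involve disjoint variables. Theorem 3.2 and (5) give

$$
\lambda_{\mathrm P}=\frac{H_2N}2+\frac{MH_2}2+\lambda_{\mathrm R}(M,H_1,N-H_2,r)=\Lambda+\frac{H_2N}2 .
$$

Now suppose $W_0=0$. At every zero of $K$ we have $A_2=-A_1B_{11}$. For any $H_2\times N$ matrix $E$, the variation $(\dot B_1,\dot B_2)=(B_{11}E,E)$ leaves the labels fixed and changes the concepts by $Ex$. By (16), $\mathbb E\|(I-P)\hat\theta\|^2\ge H_2N$. Lemma A.3 then gives

$$
\limsup n\mathbb E[G_n^y]\le\lambda_{\mathrm P}-\frac{H_2N}2=\Lambda .
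$$

Theorem 4.1 supplies the matching lower bound. ∎

### B.2 Proof of (8)

Apply Appendix A with $H_1=0$. Then $\Lambda=MH/2$, which gives the lower bound.

Let $h^0$ be the vector of true units and put $T_0=(\operatorname{span}h^0)^M\times\{0\}$. At finite $n$,

$$
\theta_y=(A-A^0)h^0/\varepsilon+A\theta_c .
$$

By (A2), $A=A^0$ on $K^{-1}(0)$. Hence $(\theta_y-A^0\theta_c,0)\in T_0$ for $\nu$-almost every $\theta$, and the same holds for $\hat\theta$.

By Lemma A.5, $\nu$ is invariant under the fixed space $T_0$. The projection of $\hat\theta$ onto $T_0$ is therefore a standard Gaussian vector of dimension $MH$. The remaining part of $P\hat\theta$ is an orthogonal projection of $(A^0\hat\theta_c,0)$.

The concept block of $\mathcal I$ is $\gamma I$. With $\mathcal I_y$ the label block and $C'=\sup_x\|A^{0\top}\mathcal I_y(x)A^0\|_{\mathrm{op}}$, we obtain

$$
\mathbb E\|P\hat\theta\|^2\le MH+\frac{C'}\gamma\,\mathbb E\|\hat\theta\|^2=MH+\frac{2C'\lambda_{\mathrm C}}\gamma .
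$$

Here $\lambda_{\mathrm C}$ is the RLCT of CBM. It does not depend on $\gamma$, because changing $\gamma$ replaces $K$ by a comparable function. Lemma A.3 gives (8) with $C_*=C'\lambda_{\mathrm C}$. ∎

### B.3 Condition (A3)

By (2), the volume of $\{\|w\|\le R,\ K\le\varepsilon^2\}$ is asymptotic to $c(R)\,\varepsilon^{2\lambda(R)}|\log\varepsilon|^{m(R)-1}$ for each $R>\|w^0\|$.

On a bounded set, the local pairs of RLCT and multiplicity take finitely many values, because they are read from finitely many resolution charts. Outside a discrete set of radii, the open and closed balls therefore contain the same local pairs, and this collection is locally constant in $R$. Interior zeros bound the volume from below, and a finite cover of the closed ball bounds it from above. Thus $(\lambda(R),m(R))$ is locally constant outside that discrete set.

On each interval of constancy, $c(R)$ is positive and nondecreasing, so it has at most countably many discontinuities. At every continuity point, the expression in (A3) equals $\lim_{\delta\to0}\{c(R)-c(R-\delta)\}/c(R)=0$. ∎
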